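# Perturbation Bounds for Markov Control Problems That Are Uniform in Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that each transition probability of a finite, time-homogeneous Markov decision process with $N$ states is disturbed by a relative error of at most $\eta$. We prove that every strategy can be imitated in the disturbed process, so that the state-action distributions differ by at most $K(N)\eta$ at all times. Here $K(N)\le\exp(CN^2)$, and no ergodic assumption is needed. Optimal rewards and dynamic programming strategies are stable to the same degree, for all absolutely summable time-dependent rewards. For finite-horizon problems with a fixed running reward, a terminal reward and holding probabilities at least $\theta$, the constant is $O(N^5/\theta)$. As an application, the optimal terminal reward of an $\epsilon$-additively perturbed process converges on every time scale $\epsilon^{-j}$, along horizons divisible by an integer that depends only on $N$.**

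## I. Introduction

The transition probabilities of a Markov decision process (MDP) are seldom known exactly, and one wants to know how much of what the controller can achieve survives an error in them. Abbad and Filar [1] studied this question for the limiting average and discounted criteria. They proved a limit control principle for $\epsilon$-additive perturbations, and showed that unichain, communicating and discounted models are stable under arbitrary small disturbances. Some restriction is unavoidable, because a small new transition can join two ergodic classes [17].

Later work placed the restriction on the error instead of the model. If each transition probability of an irreducible $N$-state chain changes by a relative amount $\eta$, its stationary distribution changes by $O(N\eta)$ [16]. Solan [18] proved a bound of this order for the discounted and limiting average values of MDP's and zero-sum games, uniformly in the discount factor. His theorem is the closest predecessor of ours.

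These results rest on formulas for stationary strategies. They do not cover terminal rewards or targets that move in time, for which optimal strategies depend on time. The usual bounds for such problems either grow with the horizon [12], [14], or involve a bias or mixing constant [15], [19] that can be unbounded in a singularly perturbed family. The horizon-free results of learning theory [13], [21] concern rewards that do not depend on time.

Time dependence is a real obstacle. The following example is a version of a construction known from the coin problem [4]. There are three states and two actions, with transition matrices

$$P_a=\begin{pmatrix}1/2&1/2&0\\0&1&0\\0&0&1\end{pmatrix},\qquad P_b=\begin{pmatrix}0&0&1\\1&0&0\\0&0&1\end{pmatrix}.$$

Start in state 1, use $a$ for $k$ steps and then $b$ once, and repeat this block $2^k$ times. The process ends in state 3 with probability $1-(1-2^{-k})^{2^k}\ge 1-1/e$. Now replace the first row of $P_a$ by $((1-\eta)/2,(1+\eta)/2,0)$. The probability falls to at most $(1-\eta)^k$. Thus an arbitrarily small perturbation that preserves the ergodic structure can ruin a strategy.

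We show that the control problem is nevertheless stable. Any evolution of state-action distributions that is possible in the original model can be followed forever, within $K(N)\eta$, by a suitable strategy in the perturbed model. Strategies produced by dynamic programming remain nearly optimal without any adjustment. The constant does not depend on the horizon, the number of actions or the transition probabilities. We know of no earlier bound of this kind even for an uncontrolled chain, where it reads $\sup_n\|P^n-\widetilde P^n\|\le K(N)\eta$.

Section II gives the definitions. Section III bounds the variation in time of the optimal reward, which is the main step. Section IV deduces the stability and imitation theorems. Section V obtains a polynomial constant for finite-horizon problems with positive holding probabilities. Section VI applies the results to the perturbations and approximating models of [1].

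## II. Definitions and Preliminaries

An MDP $\Gamma$ has states $S=\{1,\dots,N\}$, finite action sets $A(s)$, and a time-independent transition law $p(s'|s,a)$. Strategies may be randomized and may depend on the history. We say that $\Gamma$ has *holding probability* $\theta\in(0,1]$ if $p(s|s,a)\ge\theta$ for all $s,a$. We write $\|\cdot\|$ for the maximum norm. The letter $C$ denotes absolute constants that may change from line to line.

A transition law $q$ is an *$\eta$-perturbation* of $p$ if

$$|q(s'|s,a)-p(s'|s,a)|\le\eta\,p(s'|s,a)\qquad\text{for all } s,a,s'.$$

Quantities computed under $q$ carry the superscript $q$.

A *reward stream* is a sequence $r=(r_t)_{t\ge0}$ of real functions $r_t(s,a)$ with $|r|:=\sum_t\|r_t\|<\infty$. A strategy $\pi$ started at $s$ earns

$$V(s,\pi):=\sum_{t\ge0}E_{s,\pi}\,r_t(s_t,a_t).$$

Finite-horizon totals and averages, terminal rewards, and discounting by any summable weights are special cases. The optimal rewards $V_t$ from time $t$ onward satisfy $\|V_t\|\le|r|$, $V_t\to0$, and

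$$V_t(s)=\max_{a\in A(s)}\Big\{r_t(s,a)+\sum_{s'}p(s'|s,a)V_{t+1}(s')\Big\}.\tag{2.1}$$

A deterministic Markov strategy that attains all these maxima is called *greedy*. It is optimal. Fix one, and call the process that it generates from a given time and state a *greedy trajectory*.

For an integer interval $I=[\alpha,\beta]$ with $|I|:=\beta-\alpha\ge1$, define

$$\rho(I):=\sum_{t=\alpha}^{\beta-1}\|r_t\|,\qquad \operatorname{osc}(I):=\max_{t,t'\in I}\|V_t-V_{t'}\|,$$

$$\operatorname{var}_h(s,I):=\sum_{t=\alpha}^{\beta-h}|V_t(s)-V_{t+h}(s)|,\qquad \operatorname{Var}_h(I):=\sum_{s\in S}\operatorname{var}_h(s,I).$$

Let $\operatorname{Var}_h:=\sup_I\operatorname{Var}_h(I)$.

We use the following inequality of Boyd and Doyle [2]. If $\sum_k c_kz^k$ is a quotient of two polynomials of degree at most $n$ and is bounded on the open unit disc, then

$$\sum_k|c_k|\le(2n+1)\sup_{|z|<1}\Big|\sum_kc_kz^k\Big|.\tag{2.2}$$

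## III. Variation of the Optimal Reward in Time

We begin with uncontrolled chains. The polygon in the next proof goes back to Dmitriev and Dynkin [10].

*Lemma 3.1:* Let $Q$ be an $N\times N$ substochastic matrix and $s\in S$. Put $u(k):=Q^k(s,s)$ for $k\ge0$ and $u(k):=0$ for $k<0$. Then $\sum_k|u(k)-u(k-L)|\le b$ in each of the following cases:

- (G) $L=\operatorname{lcm}(1,\dots,6N+6)$ and $b=CNL(N+L)$;
- (H) $L=1$ and $b=CN^2/\theta$, provided that $Q(y,y)\ge\theta\sum_{y'}Q(y,y')$ for all $y$.

*Proof:* The function $(1-z^L)\sum_ku(k)z^k$ is rational of degree at most $N+L$. By (2.2), it suffices to bound it on the unit disc by $CNL$ in case (G) and by $CN/\theta$ in case (H).

Fix $z=|z|e^{i\omega}$ with $|z|<1$ and $|\omega|\le\pi$. Let $w$ solve $w=\mathbf 1_s+zQw$, and put $R:=\|w\|$. Then $w(s)=\sum_ku(k)z^k$ and $(1-|z|)R\le1$. Hence

$$|1-z^L|\,R\le L+|1-e^{iL\omega}|\,R.\tag{3.1}$$

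Let $\Omega$ be the convex hull of $0,w(1),\dots,w(N)$. It has at most $M:=N+1$ vertices. Let $H(\phi):=\max_{x\in\Omega}\operatorname{Re}(xe^{-i\phi})$. Every point of $\Omega$ is within distance 1 of $e^{i\omega}\Omega$, so $H(\phi)\le H(\phi-\omega)+1$.

Suppose that $k\ge1$ and $k\omega\equiv\psi\pmod{2\pi}$ with $|\psi|\le\pi/(3M)$. The function $\Delta(\phi):=H(\phi)-H(\phi-\psi)$ is at most $k$ and has integral zero over the circle. Therefore $\int|\Delta|\le4\pi k$.

On the other hand, $H\ge R/2$ on some arc of length $2\pi/3$. Split this arc into at most $M$ arcs, of lengths $l_i$, on each of which a single vertex $x_i$ attains the maximum. Then $|x_i|\ge R/2$. On a subarc of length $l_i':=(l_i-|\psi|)^+$ we have

$$|\Delta(\phi)|=2|x_i|\,|\sin(\psi/2)|\,|\sin(\phi-\phi_i)|$$

for some constant $\phi_i$. The last factor has integral at least $(l_i')^2/(2\pi)$ over that subarc, and $\sum_il_i'\ge\pi/3$. The Cauchy–Schwarz inequality gives $\int|\Delta|\ge R|\psi|/(18M)$. Thus

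$$R|\psi|\le72\pi Mk.\tag{3.2}$$

In case (G), Dirichlet's approximation theorem provides such a $k\le6M$. It divides $L$, so $|1-e^{iL\omega}|\le(L/k)|\psi|$. Now (3.1) and (3.2) give the required bound.

In case (H), use (3.2) with $k=1$ if $|\omega|\le\pi/(3M)$. Otherwise choose $y$ with $|w(y)|=R$, and let $\zeta$ be $z$ times the sum of row $y$ of $Q$. Then $w(y)=\mathbf 1_s(y)+\zeta(\theta w(y)+(1-\theta)x)$ for some $|x|\le R$. It follows that

$$1\ge R\big(1-|\zeta|+\theta|\zeta|(1-\cos\omega)\big)\ge R\theta\omega^2/\pi^2.$$

So $R|\omega|\le3\pi M/\theta$, and (3.1) applies again. □

We may assume that $b\ge L$. From now on $(L,b)$ is as in (G), except in Section V.

The next lemma says that the optimal reward cannot vary much at a frequently visited state. Its proof compares the greedy strategy with a stationary one, an idea that also underlies [13] and [21].

*Lemma 3.2:* Suppose that some greedy trajectory, started at a time in $I$, makes on average at least $m>0$ visits to $s$ during $I$. Then

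$$\operatorname{var}_L(s,I)\le 28\,b\,\frac{|I|}{m}\,\big(\operatorname{osc}(I)+\rho(I)\big).$$

If $\Gamma$ has holding probability $\theta$, this also holds with $(L,b)$ as in (H).

*Proof:* Write $I=[\alpha,\beta]$, $n=|I|$ and $D=\operatorname{osc}(I)+\rho(I)$. By conditioning on the first visit to $s$, we may assume that the trajectory starts at $s$, at a time $t_0\in I$.

Put $\bar V:=n^{-1}\sum_{t=\alpha+1}^{\beta}V_t$. Averaging the inequalities in (2.1) over $\alpha\le t<\beta$ shows that

$$\gamma(y,a):=\bar V(y)-\sum_{y'}p(y'|y,a)\bar V(y')+D/n\ge0.$$

Let $x(y,a)$ be the expected number of uses of $(y,a)$ at times $t_0,\dots,\beta-1$. Let $G(y)$ be the expected number of visits to $y$ at times $t_0,\dots,\beta$. Since the trajectory is greedy, telescoping gives

$$\sum_{y,a}x(y,a)\gamma(y,a)\le \bar V(s)-E\bar V(s_\beta)+D\le\rho(I)+2\operatorname{osc}(I)+D\le3D.$$

Define

$$Q(y,y'):=\sum_a\frac{x(y,a)}{G(y)}p(y'|y,a),\qquad c(y):=\sum_a\frac{x(y,a)}{G(y)}\gamma(y,a),$$

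both being zero when $G(y)=0$. The matrix $Q$ is substochastic, and it satisfies the condition in (H) when $\Gamma$ has holding probability $\theta$. As row vectors, $G=\mathbf 1_s+GQ$.

From any $y$ with $G(y)>0$, follow a path of the trajectory that has positive probability until time $\beta$. This leads along positive entries of $Q$ to a row whose sum is less than 1. Hence $Q^k\to0$ and $G=\sum_k\mathbf 1_sQ^k$. In particular, $\sum_k(Q^kc)(s)\le3D$.

For $t\in I$ put

$$W_t:=V_t-\bar V+\operatorname{osc}(I)+\sum_{j=t}^{\beta-1}\|r_j\|,\qquad Z_t:=W_t+\sum_{k=0}^{\beta-t-1}Q^kc,$$

and put $Z_t:=0$ for $t>\beta$. We have $W_t\ge0$. For $t<\beta$ and every action, (2.1) gives

$$W_t(y)\ge\sum_{y'}p(y'|y,a)W_{t+1}(y')-\gamma(y,a).$$

Consequently $W_t\ge QW_{t+1}-c$ for $t<\beta$, and so $Z_t\ge QZ_{t+1}$ for all $t\ge\alpha$. The function $g(t):=Z_t(s)$ satisfies $0\le g\le5D$.

Consider the killed chain $Q$ started at $s$. Let $\tau$ be its first return time, with $\tau=\infty$ if it is killed first. Optional stopping gives

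$$\nu(t):=g(t)-\sum_{k\ge1}P(\tau=k)g(t+k)\ge0,\qquad t\ge\alpha.$$

Solving and summing this renewal equation, we obtain

$$g(t)=\sum_{k\ge0}u(k)\nu(t+k),\qquad \sum_{t\ge\alpha}\nu(t)=\sum_{j=0}^ng(\alpha+j)P(\tau>j).\tag{3.3}$$

Let $\tau'$ be the time of return or killing, whichever comes first. Decomposition into excursions from $s$ gives $G(s)E\tau'=\sum_yG(y)\le n+1$ and $P(\tau=\infty)=1/G(s)$. Since $G(s)\ge m$,

$$\sum_{j=0}^nP(\tau>j)\le E\tau'+(n+1)P(\tau=\infty)\le4n/m.$$

By (3.3) and Lemma 3.1, $\sum_{t\ge\alpha}|g(t)-g(t+L)|\le20bDn/m$.

Finally, $g(t)-V_t(s)$ is monotone on $I$ and changes by at most $4D$. Its contribution to $\operatorname{var}_L(s,I)$ is at most $4DL\le8bDn/m$, because $m\le2n$. □

Rarely visited states will be handled on shorter intervals. For $B\subseteq S$ put

$$e_B(I):=\rho(I)+\sum_{y\notin B}\operatorname{var}_1(y,I).$$

This quantity is additive over adjacent intervals.

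*Lemma 3.3:* Let $B\neq\emptyset$. Every interval $I$ has a family $\mathcal J$ of subintervals, covering all its unit steps, such that:

i) $\sum_{J\in\mathcal J}(\operatorname{osc}(J)+e_B(J))\le74(\operatorname{osc}(I)+e_B(I))$;

ii) each $J\in\mathcal J$ has a state $s\in B$ with $\operatorname{var}_L(s,J)\le CNb(\operatorname{osc}(J)+\rho(J))$.

*Proof:* Write $I=[\alpha,\beta]$. For $\alpha\le t<\beta$, let $\lambda(t)$ be the least $k\ge1$ with one of these two properties:

- $t+k=\beta$;
- every greedy trajectory started at time $t$ stays in $B$ throughout $[t,t+k]$ with probability at most $1/18$.

By minimality, some greedy trajectory spends on average at least $\lambda(t)/18$ time points of $[t,t+\lambda(t)]$ in $B$. Define

$$\lambda^*(t):=\max_{t'}\{\lambda(t')-|t-t'|/12\}.$$

This function is $1/12$-Lipschitz, and $\lambda^*\ge\lambda\ge1$. Set $t_0=\alpha$, $\ell_j=\lceil\lambda^*(t_j)\rceil$ and $t_{j+1}=\min(\beta,t_j+\ell_j)$. This divides $I$ into *cells* $I_j=[t_j,t_{j+1}]$. Note that $\lambda^*(t_j)\ge\ell_j/2$.

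Suppose that $I_j$ is not among the last nine cells. Any later cell starting before $t_j+3\ell_j$ has $\ell_i\ge\ell_j/4$, so $t_j+3\ell_j\le t_{j+9}<\beta$. Put $\hat I:=[t_j,t_{j+9}]$. For $t,t'\in I_j$ we have $\lambda(t)\le2\ell_j$. Thus $t+\lambda(t)$ and $t'+\lambda(t)$ lie in $\hat I$, and $\lambda(t)$ has the second property above.

Run the greedy trajectory $y_0,y_1,\dots$ from state $s$ at time $t$. Stop it after $\sigma$ steps, where $\sigma$ is the smaller of $\lambda(t)$ and the first index with $y_\sigma\notin B$. The same sequence of decision rules may be used from time $t'$. Therefore

$$V_t(s)-V_{t'}(s)\le2\rho(\hat I)+E\big[V_{t+\sigma}(y_\sigma)-V_{t'+\sigma}(y_\sigma)\big]\le2e_B(\hat I)+\tfrac1{18}\operatorname{osc}(\hat I).$$

It follows that $\operatorname{osc}(I_j)\le2e_B(\hat I)+\frac1{18}\sum_{i=j}^{j+8}\operatorname{osc}(I_i)$. Sum over $j$, bound the oscillation of each of the last nine cells by $\operatorname{osc}(I)$, and rearrange:

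$$\sum_j\operatorname{osc}(I_j)\le18\operatorname{osc}(I)+36e_B(I).\tag{3.4}$$

Now fix any cell $I_j$. Choose $t'$ attaining the maximum in $\lambda^*(t_j)$, and write $\lambda=\lambda(t')$. Then $|t_j-t'|\le12\lambda$ and $\lambda^*(t_j)\le\lambda$. The smallest interval containing $[t_j,t_j+1]$ and $[t',t'+\lambda]$ has length at most $14\lambda$ and lies within $13\lambda$ of $t_j$. Let $J_j$ be the union of the cells that share a unit step with it. Each such cell satisfies

$$\ell_i/2\le\lambda^*(t_i)\le\lambda+(13\lambda+\ell_i)/12,$$

so $\ell_i\le5\lambda$. Hence $|J_j|\le24\lambda$. Some state of $B$ therefore receives on average at least $\lambda/(18N)\ge|J_j|/(432N)$ visits from a greedy trajectory during $J_j$. Lemma 3.2 gives ii).

Let $\mathcal J$ be a minimal subfamily of the $J_j$ that covers all cells. Each cell lies in at most two of its members, so (3.4) gives i). □

*Theorem 3.1:* Let $\Lambda:=L^N$. For every MDP with $N$ states and every reward stream,

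$$\operatorname{Var}_\Lambda\le\exp(CN^2)\,|r|.$$

*Proof:* We construct constants $K_m$, depending only on $N$ and $m$, such that

$$\operatorname{Var}_{L^m}(I)\le K_m\big(\operatorname{osc}(I)+e_B(I)\big)\tag{3.5}$$

for every MDP with $N$ states, every reward stream, every interval $I$, and every set $B$ of $m$ states. We can take $K_0=1$.

Let $m\ge1$ and $h=L^m$. Take $J\in\mathcal J$ and $s\in B$ from Lemma 3.3. Along each residue class modulo $L$, the vectors $V_t$ are the optimal rewards of the *$L$-step MDP*. Its actions are sequences of $L$ deterministic decision rules, and its rewards are the corresponding expected sums. It again has $N$ states and a time-independent law.

Apply the induction hypothesis to this MDP, on each residue class in $J$, with the set $B\setminus\{s\}$. The variation at $s$ is bounded by Lemma 3.3 ii). For $y\notin B$, use $\operatorname{var}_L(y,J)\le L\operatorname{var}_1(y,J)$. Adding the $L$ inequalities gives

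$$\operatorname{Var}_h(J)\le CNLb\,K_{m-1}\big(\operatorname{osc}(J)+e_B(J)\big).$$

It remains to consider intervals $[t,t+h]\subseteq I$ contained in no member of $\mathcal J$. For these, $\|V_t-V_{t+h}\|$ is at most the sum of $\operatorname{osc}(J)$ over the members with an endpoint strictly between $t$ and $t+h$. Each member is counted for at most $2h$ values of $t$. By Lemma 3.3 i), (3.5) holds with

$$K_m=74\,(CNLb\,K_{m-1}+2NL^m).$$

Chebyshev's estimate gives $L\le\exp(CN)$, so $K_N\le\exp(CN^2)$. Take $B=S$ and use $\operatorname{osc}(I)+\rho(I)\le3|r|$. □

## IV. Uniform Stability

The next proposition converts a bound on variation into a perturbation bound. Its proof uses a sum of distances as a potential. A related potential is used for branching programs in [3].

*Proposition 4.1:* Let $q$ be an $\eta$-perturbation of $p$, let $h\ge1$ be an integer, and put $\delta:=4\eta(Nh|r|+\operatorname{Var}_h)$. Then $V^q(s,\pi)\le V_0(s)+\delta$ for every strategy $\pi$. If $\pi$ is greedy for $p$, then also $V^q(s,\pi)\ge V_0(s)-\delta$.

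*Proof:* Put $M=Nh$. If $2\eta M>1$, then $\delta\ge2|r|$ and there is nothing to prove. Otherwise define

$$G_t(x):=\sum_{j=0}^{h-1}\sum_{y\in S}|x-V_{t+j}(y)|,\qquad\Phi_t(x):=x-2\eta G_t(x).$$

The function $\Phi_t$ is 2-Lipschitz.

Fix $t,s,a$. Write $x=V_t(s)$ and $\Delta_y=V_{t+1}(y)-x$, and abbreviate the two transition probabilities to $p_y$ and $q_y$. One term of $G_t$ is the distance to $x$, and the others are convex and 1-Lipschitz. Hence there is a number $\xi$, with $|\xi|\le M$, such that

$$G_t(x+\Delta)\ge G_t(x)+\xi\Delta+|\Delta|\qquad\text{for all real }\Delta.$$

Consequently,

$$\begin{aligned}\sum_yq_y[\Phi_t(x+\Delta_y)-\Phi_t(x)]&\le\sum_yp_y[\Phi_t(x+\Delta_y)-\Phi_t(x)]+2\eta\sum_yp_y|\Delta_y|\\&\le(1-2\eta\xi)\sum_yp_y\Delta_y\\&\le-r_t(s,a)+2\eta M\|r_t\|.\end{aligned}$$

The last step uses (2.1) and $1-2\eta\xi\ge0$. Moreover,

$$|\Phi_{t+1}-\Phi_t|\le2\eta\sum_y|V_t(y)-V_{t+h}(y)|$$

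everywhere. Take expectations under $q$ and $\pi$, and sum over $t$. Since $\Phi_t(V_t(y))\to0$ for each $y$, and $\Phi_0(x)\le x$, we obtain

$$V^q(s,\pi)\le V_0(s)+2\eta(M|r|+\operatorname{Var}_h).$$

For a greedy action, $\sum_yp_y\Delta_y=-r_t(s,a)$. Repeating the calculation with $x+2\eta G_t(x)$ in place of $\Phi_t(x)$, and with the inequalities reversed, gives the lower bound. □

*Theorem 4.1 (Uniform Stability):* There is a constant $K(N)\le\exp(CN^2)$ with the following property. For every MDP with $N$ states, every $\eta$-perturbation $q$ of its law $p$, and every reward stream,

$$\|V_0^q-V_0\|\le K(N)\,\eta\,|r|.$$

Every strategy that is greedy for $p$ is $2K(N)\eta|r|$-optimal for $q$.

*Proof:* Apply Proposition 4.1 with $h=\Lambda$, and use Theorem 3.1. □

*Theorem 4.2 (Imitation):* Let $q$ be an $\eta$-perturbation of $p$, and fix an initial distribution. For every strategy $\pi$ there is a Markov strategy $\pi'$, possibly randomized, such that

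$$\sup_{t\ge0}\ \sum_{s,a}\big|P_\pi(s_t=s,a_t=a)-P^q_{\pi'}(s_t=s,a_t=a)\big|\le K(N)\eta.$$

The same holds with the roles of $p$ and $q$ exchanged.

*Proof:* Let $X^q$ be the set of nonnegative sequences $x'=(x'_t(s,a))$ that have the prescribed initial state distribution and satisfy

$$\sum_{a'}x'_{t+1}(s',a')=\sum_{s,a}x'_t(s,a)q(s'|s,a).$$

This set is convex, and compact in the product topology. The state-action distributions of any strategy under $q$ form an element of $X^q$. Conversely, each element is realized by the Markov strategy that chooses actions in proportion to $x'_t(s,\cdot)$, as in [9].

Let $x$ be the sequence generated by $\pi$ under $p$, and restrict all sequences to $t\le n$. The norm $\max_t\sum_{s,a}|x_t(s,a)|$ has dual norm $|r|$. By the separation theorem, the distance from $x$ to the restriction of $X^q$ equals

$$\max_{|r|\le1}\Big\{\langle r,x\rangle-\max_{x'\in X^q}\langle r,x'\rangle\Big\}.$$

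Theorem 4.1 bounds this by $K(N)\eta$. So the elements of $X^q$ that stay within $K(N)\eta$ of $x$ up to time $n$ form a nonempty compact set. These sets decrease with $n$, and any element of their intersection gives $\pi'$.

The bound in Theorem 4.1 is two-sided, so the same argument works with $p$ and $q$ exchanged. □

*Remark 4.1:* Theorem 4.2 gives stability for any criterion, linear or not, that is Lipschitz in the displayed distance. It also preserves constraints imposed at every time, up to an error that does not accumulate. The strategy $\pi'$ depends on $q$, and the example of Section I shows that one cannot always take $\pi'=\pi$.

*Remark 4.2:* The proof of Proposition 4.1 allows $q$ to depend on the time and the history. The law $p$, however, must not depend on time. Otherwise the actions in the example could be built into the law.

## V. Finite-Horizon Case

The induction in Theorem 3.1 loses a factor for each state. When the rewards change only a few times, all states can be treated together.

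*Theorem 5.1:* Let $\Gamma$ have holding probability $\theta$. Suppose that $r_t=0$ for $t>n$, and that $\{0,\dots,n\}$ splits into $m$ blocks of consecutive times on each of which $r_t$ does not depend on $t$. Then Theorem 4.1 holds for this reward stream with $CmN^5/\theta$ in place of $K(N)$. In particular, the constant is $CN^5/\theta$ for a fixed running reward and a terminal reward, whatever the horizon.

*Proof:* Let $I=[\alpha,\beta]$, with $r_t$ independent of $t$ for $\alpha\le t<\beta$. By Proposition 4.1 with $h=1$, it suffices to show that $\operatorname{Var}_1(I)\le CN^5|r|/\theta$.

For $0\le j<|I|$ put

$$d_j(y):=|V_{\beta-j-1}(y)-V_{\beta-j}(y)|,\qquad\sigma_j:=\|d_j\|.$$

The map in (2.1) is nonexpansive, so $\sigma_j$ is nonincreasing.

Let $k$ be a power of two with $2k<|I|$. Choose $s$ with $d_{2k}(s)=\sigma_{2k}$. Label the times $\beta-2k-1$ and $\beta-2k$ as $t$ and $t'$, in the order for which $V_t(s)\ge V_{t'}(s)$. Let $y_0,y_1,\dots$ be the greedy trajectory from $s$ at time $t$, and use the same decision rules from time $t'$. The running rewards cancel, and so

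$$\sigma_{2k}\le E\,d_{2k-i}(y_i),\qquad1\le i\le k.$$

Let $B_k$ be the set of states that occur on average at least $k/(4N)$ times among $y_1,\dots,y_k$. The other states together occur on average at most $k/4$ times. Summing over $i$ and multiplying by two gives

$$2k\,\sigma_{2k}\le\tfrac12k\sigma_k+2\sum_{y\in B_k}\sum_{j=k}^{2k-1}d_j(y).\tag{5.1}$$

For each state $y$ that belongs to some $B_k$, take the largest such $k$. Lemma 3.2 in case (H), applied on $[\beta-2k-1,\beta]$, gives

$$\sum_{j\le2k}d_j(y)\le CN^3|r|/\theta.$$

This one estimate covers every appearance of $y$ in (5.1). Sum (5.1) over $k$, absorb the terms $\frac12k\sigma_k$ into the left side, and use $\sigma_1\le\sigma_0\le2|r|$. We obtain

$$\sum_{j<|I|}\sigma_j\le\sigma_0+\sum_{k=2^i<|I|}k\sigma_k\le CN^4|r|/\theta.\tag{5.2}$$

Since $\operatorname{Var}_1(I)\le N\sum_j\sigma_j$, the theorem follows. □

*Remark 5.1:* The constant must grow at least linearly in $N$. Let $N=2k+1$, and consider the walk on $S$ that is absorbed at both ends, moves in each direction with probability $1/4$, and otherwise stays put. Change the probabilities of moving up and down to $(1+\eta)/4$ and $(1-\eta)/4$. From the middle state, the probability of absorption at $N$ changes from $1/2$ to $1/2+k\eta/2+o(\eta)$. We have not determined the true order of $K(N)$, nor whether it is polynomial for arbitrary reward streams.

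## VI. Application: Singular Perturbations and Approximating Models

As in [1], let $p_\epsilon=p+\epsilon d$ be a transition law for $0\le\epsilon\le\epsilon_0$. The perturbation may be singular.

*Corollary 6.1:* i) Let $0<\epsilon\le\epsilon_0/2$ and $0\le\epsilon'\le\epsilon_0$. For every reward stream, a strategy that is greedy for $p_\epsilon$ is $2K(N)\,|\epsilon'/\epsilon-1|\,|r|$-optimal for $p_{\epsilon'}$.

ii) Let $q_k\to p$ be transition laws that vanish wherever $p$ does. Then $V_0^{q_k}\to V_0$ uniformly over all reward streams with $|r|\le1$.

*Proof:* For i), nonnegativity of $p$ and $p_{\epsilon_0}$ gives $p_\epsilon\ge\epsilon|d|$ entrywise. So $p_{\epsilon'}$ is an $|\epsilon'/\epsilon-1|$-perturbation of $p_\epsilon$. For ii), $q_k$ is an $\eta_k$-perturbation of $p$ with $\eta_k\to0$. In both cases apply Theorem 4.1. □

In the limit problem of [1], the horizon tends to infinity before $\epsilon$ tends to zero. We now let them vary together. For uncontrolled chains the resulting hierarchy of time scales is due to Coderch *et al.* [6]. Controlled chains with a prescribed block structure are treated in [8], [11] and [20]. The next theorem needs no such structure.

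Fix a terminal reward $f\in\mathbb R^N$, with no running reward. Let $y_n^\epsilon$ be the vector of maximal expected values of $f(s_{n\Lambda})$ under $p_\epsilon$.

*Theorem 6.1:* There are an integer $j^*\ge0$, vectors $w_0,\dots,w_{j^*}$, and functions $U_1,\dots,U_{j^*}:(0,\infty)\to\mathbb R^N$ such that, as $\epsilon\to0$ with $n=n(\epsilon)$:

i) $y_n^\epsilon\to U_j(t)$ if $1\le j\le j^*$ and $n\epsilon^j\to t\in(0,\infty)$;

ii) $y_n^\epsilon\to w_j$ if $0\le j\le j^*$, $n\epsilon^j\to\infty$ and, when $j<j^*$, $n\epsilon^{j+1}\to0$.

If $p(s|s,a)>0$ for all $s,a$, the same holds with $\Lambda$ replaced by 1.

*Proof:* Call the conditions in ii) *regime $j$*. Let $F=F_\epsilon$ be the dynamic programming operator of the $\Lambda$-step MDP with zero rewards. It is nonexpansive, and $y_n^\epsilon=F^nf$. Theorem 3.1 gives a constant $A$, independent of $\epsilon$, such that

$$\sum_n\|y_{n+1}^\epsilon-y_n^\epsilon\|\le A,\qquad\|Fy_n^\epsilon-y_n^\epsilon\|\le A/n.\tag{6.1}$$

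The second bound follows from the first because the terms are nonincreasing. With positive holding probabilities, (5.2) gives (6.1) for $\Lambda=1$ and small $\epsilon$.

*Step 1: Discounted problems.* For $h>0$ let $v=R_hw$ solve $(1+h)v=w+hFv$. The map $R_h$ is nonexpansive, and

$$Fv-v=(v-w)/h,\qquad\|v-w\|\le h\|Fw-w\|.\tag{6.2}$$

The vector $R_hw$ is the value of a discounted problem. It is therefore the coordinatewise maximum of $(I_N+h(I_N-P_\epsilon))^{-1}w$ over finitely many stochastic matrices $P_\epsilon$ with entries polynomial in $\epsilon$. For fixed $t>0$ and integer $j$, the vector $R_{t\epsilon^{-j}}w$ converges as $\epsilon\to0$, since bounded rational functions do. This is the argument of [1, Theorem 3.1].

We claim that, for a suitable $j^*$, the vector $R_hw$ also has a limit $\Pi_jw$ when $h$ is in regime $j$. It suffices to treat one matrix. Let $\lambda_i$ be the eigenvalues of $I_N-P_\epsilon$, in order of decreasing modulus, and write

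$$\det(I_N+h(I_N-P_\epsilon))=\prod_i(1+h\lambda_i)=\sum_kc_k(\epsilon)h^k.$$

By [10], $\operatorname{Re}\lambda_i\ge\sin(\pi/N)|\lambda_i|$ for $N\ge2$. Grouping conjugate factors shows that $c_k$ is comparable to $|\lambda_1\cdots\lambda_k|$. The $c_k$ are polynomials, so each $|\lambda_i|$ either vanishes for small $\epsilon$ or is comparable to a nonnegative integer power of $\epsilon$. Let $j^*$ bound these powers for all the matrices.

In regime $j$, each $h|\lambda_i|$ tends to $0$ or $\infty$, so a single term $c_kh^k$ dominates. By the matrix-forest theorem [5], each entry of the adjugate of $I_N+h(I_N-P_\epsilon)$ is a polynomial in $h$ whose coefficients lie between zero and the corresponding coefficients of the determinant. Each entry of the inverse therefore tends to the limit of the ratio of the two $k$th coefficients. That ratio is a bounded rational function of $\epsilon$, which proves the claim.

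*Step 2: Comparison with iterates.* We use an estimate of Crandall–Liggett type [7]:

$$\|F^nv-R_h^kv\|\le\|Fv-v\|\sqrt{(n-kh)^2+kh(1+h)}.\tag{6.3}$$

For $k=0$ or $n=0$ it follows from nonexpansiveness and (6.2). The left side $a_{n,k}$ satisfies $(1+h)a_{n,k}\le a_{n,k-1}+ha_{n-1,k}$. The expression under the square root satisfies this recursion with equality. Concavity of the square root now proves (6.3) by induction.

*Step 3: Induction on the time scale.* For integer $t$ we have $y_t^\epsilon\to U_0(t):=F_0^tf$. Suppose that $U_j$ has been constructed. By (6.1) it has finite variation, so $w:=\lim_{t\to\infty}U_j(t)$ exists.

For a positive integer $t$, put $n_0=\lceil t\epsilon^{-j}\rceil$ and $h=\sqrt t\,\epsilon^{-j}$. Applying (6.1) and (6.2) at $y_{n_0}^\epsilon$ gives

$$\limsup_{\epsilon\to0}\|R_hw-w\|\le2\|U_j(t)-w\|+A/\sqrt t.$$

Letting $t\to\infty$ sufficiently slowly shows that $\Pi_jw=w$.

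If $n$ is in regime $j$, comparison with $R_nw$ and (6.2) give

$$\|F^nw-w\|\le3\|R_nw-w\|\to0.$$

Suppose instead that $j<j^*$ and $n\epsilon^{j+1}\to t'\in(0,\infty)$. Given $\delta>0$, choose $\kappa>0$ such that $v:=R_{\kappa\epsilon^{-j-1}}w$ is within $\delta$ of $w$ for small $\epsilon$. This is possible because $\Pi_jw=w$. By (6.2), $\|Fv-v\|\le\delta\epsilon^{j+1}/\kappa$. With $h=t'\epsilon^{-j-1}/k$, inequality (6.3) gives

$$\limsup_{\epsilon\to0}\|F^nw-R_h^kv\|\le\delta+\frac{\delta t'}{\kappa\sqrt k}.$$

For fixed $k$, the vector $R_h^kv$ converges, by Step 1 and nonexpansiveness. Let $k\to\infty$ and then $\delta\to0$. It follows that $F^nw$ has a limit depending only on $t'$, which we call $U_{j+1}(t')$.

In both cases $n-n_0$ satisfies the same asymptotic conditions as $n$, and

$$\|y_n^\epsilon-F^{n-n_0}w\|\le\|y_{n_0}^\epsilon-w\|\to\|U_j(t)-w\|.$$

The right side is arbitrarily small for large $t$. This proves ii) for $j$, with $w_j=w$, and also i) for $j+1$ when $j<j^*$. □
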